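# Safe Quantum Linear Bandits Below the Square Root of the Number of Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $d$-dimensional linear bandits in which a learner with coherent access to its feedback must satisfy $m$ unknown linear mean constraints at each of $T$ queries. The best known regret bounds carry the factor $\sqrt m\,d^{3/2}$, and Zhang, Wu and Lin asked whether $\sqrt m$ is necessary. We show that it is not. Up to logarithmic factors, the regret is at most
$$\kappa\min\{d^{3/2}+d^{7/6}\sqrt m,\ d^{5/2}+d\,m^{1/4}\},$$
where $\kappa-1$ is the ratio of the baseline's reward gap to its safety slack. We also prove a lower bound of order $(\kappa-1)(d^{3/2}+m^{1/4})\log T$. Thus, up to logarithms, $d^{2/3}$ constraints cost no more than one, and in fixed dimension the correct exponent of $m$ is $1/4$. The main quantum tool is a walk that decides whether any of $m$ means exceeds a threshold with $\widetilde O(m^{1/4}/\varepsilon)$ queries.

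## 1 Introduction

A controller that learns online may have to respect many limits at once, although only a few of them bind at the optimum. With classical feedback this is almost free, because one sample reports on every constraint. With coherent feedback there is a price. Quantum estimation reaches accuracy $\varepsilon$ in one mean with about $1/\varepsilon$ queries, but at high precision it needs about $\sqrt m/\varepsilon$ queries for $m$ means [CHJ22, HWM+22].

We work in the classical-action, coherent-feedback model of Zhang, Wu and Lin [ZWL26]. An action $a$ in a known compact convex set $\mathcal A\subseteq\mathbb R^d$ produces feedback $X(a)\in[0,1]^{1+m}$, $m\ge1$, with mean $(\langle\theta^\star,a\rangle,\Phi^\star a)$. Actions, $\theta^\star$ and the rows $\phi_i^\star$ of $\Phi^\star$ have norm at most one. For known thresholds $\alpha_i$, put
$$r(a)=\langle\theta^\star,a\rangle,\qquad f_i(a)=\langle\phi_i^\star,a\rangle-\alpha_i,\qquad f=\max_if_i .$$
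An action is *feasible* if $f(a)\le0$. Let $a^\star$ be a best feasible action and $\Delta(a)=r(a^\star)-r(a)$. The learner knows a baseline $u$ whose unknown slack $\Gamma=-f(u)$ is positive. We write
$$\kappa=1+\Delta(u)/\Gamma .$$

In round $t$ the learner picks a classical action $a_t$. It then applies a unitary that prepares $\sum_\omega\sqrt{p_{a_t}(\omega)}|\omega\rangle|X(a_t,\omega)\rangle$, or its inverse. It may keep quantum memory between rounds. A run is *safe* if every $a_t$ is feasible, and its regret is $\mathrm{Reg}(T)=\sum_{t\le T}\Delta(a_t)$.

The main theorem of [ZWL26] gives safe regret $\widetilde O(\kappa\sqrt m\,d^2\log^{3/2}T)$. The best bound we know of since then is $\widetilde O(\kappa\sqrt m\,d^{3/2}\log T)$ [Sen26]. The factor $\sqrt m$ is the cost of estimating every constraint, but safety only requires knowing that none is violated. This leads to our question:

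> *Can a quantum learner stay safe for less than it costs to learn all of its constraints?*

### 1.1 Main results

In our regret bounds, $\widetilde O$ hides powers of $\log(dm\log T/\delta)$ only. Every power of $\log T$ is displayed.

**Upper bounds.** We give two algorithms, BalancedElim and WalkCut. The learner runs whichever has the smaller bound.

**Theorem 1.1 (Informal version of Theorems B.8 and B.11).** *There is a policy that, with probability at least $1-\delta$, is safe and satisfies*
$$\mathrm{Reg}(T)\le\widetilde O\Big(\kappa\,\min\big\{d^{3/2}+d^{7/6}\sqrt m,\ \ d^{5/2}+d\,m^{1/4}\log^4T\big\}\,\log T\Big).$$

The first term improves the bound of [Sen26] by the factor $\min\{\sqrt m,d^{1/3}\}$. Up to logarithms, the minimum improves it by at least $m^{1/8}$ for all $d$ and $m$.

Theorem 1.1 counts oracle queries only. A simpler variant, PlainElim, uses polynomial classical computation and has regret $\widetilde O(\kappa\sqrt m\,d^{3/2}\log T)$ (Theorem B.9). This removes the extra $\sqrt d$ paid by the tractable algorithm of [ZWL26].

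**Testing many means.** WalkCut rests on the following subroutine.

**Theorem 1.2 (Informal version of Theorem A.3).** *Given a coherent sampler for a bounded vector with mean $\mu\in\mathbb R^m$, one can distinguish $\max_i\mu_i\le-2\varepsilon$ from $\max_i\mu_i\ge0$ with $O(m^{1/4}\varepsilon^{-1}\log^{5/2}(m/\varepsilon))$ calls.*

For small $\varepsilon$ this is optimal up to the logarithm, by Lemma C.2.

**Lower bounds.**

**Theorem 1.3 (Informal version of Theorem C.1).** *For large $T$, every policy has an instance on which, with constant probability, it is unsafe or incurs regret*
$$\Omega\Big(\frac{\Delta(u)}{\Gamma}\,(d^{3/2}+m^{1/4})\log(\Gamma T)\Big).$$

Suppose $\Delta(u)\gtrsim\Gamma$, $\delta$ is a small constant and $T$ is large. Then the minimax regret is $\widetilde\Theta(\kappa d^{3/2}\log T)$ for all $m\le d^{2/3}$. For fixed $d$ it is $\kappa m^{1/4}$, up to factors polylogarithmic in $m$ and $T$. This answers both questions of [ZWL26] about the constraint parameters: $\sqrt m$ is avoidable, while the inverse slack must multiply the dimension and horizon factors.

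## 2 Related work

**Safe and quantum linear bandits.** Quantum reward oracles for regret minimization were introduced in [WZL+23]. We take from [ZWL26, GS25] the device of pulling an action toward the baseline. Senge [Sen26] reports the $\log T$ bound in Table 1, obtained by safe phased elimination, a method with a classical precedent in [HTA24]. Without constraints, Liu, Li and Lui combine experimental design with nearly unbiased estimators [LLL26a] and prove the lower bound $\Omega(d^{3/2}\log(1+T/d^{3/2}))$ [LLL26b]. The $d^{3/2}$ part of Theorem 1.3 adapts their ideas of a quadratic gap and a matrix Cramér–Rao bound in which each query contributes rank one.

| Algorithm | Regret divided by $\kappa$ |
|---|---|
| QRS-COLTS [ZWL26] | $\sqrt m\,d^2\log^{3/2}T$ |
| Global optimism [ZWL26] | $\sqrt m\,d^{3/2}\log^{3/2}T$ |
| Safe phased elimination [Sen26] | $\sqrt m\,d^{3/2}\log T$ |
| BalancedElim (Theorem B.8) | $(d^{3/2}+d^{7/6}\sqrt m)\log T$ |
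| WalkCut (Theorem B.11) | $(d^{5/2}+d\,m^{1/4}\log^4T)\log T$ |

*Table 1: Safe regret bounds, each up to the logarithms hidden in its source.*

**Quantum mean estimation.** Lemma A.2 is a Gaussian version of estimators based on Jordan's gradient algorithm [CHJ22, HWM+22]. Directional error guarantees appear in [MOSZ25], and Tang [Tan25] removes logarithms of the precision.

**Quantum walks and query lower bounds.** Theorem 1.2 follows the pattern of a setup phase and a walk [Amb07, Sze04]. It uses spectral gap amplification [SB13] and a path argument in the spirit of [Bel13]. Its stationary weights are the betting products of sequential testing [WR24]. The matching lower bound combines a purified random oracle [Zha19] with the hybrid method [BBBV97].

**Convex optimization.** BalancedElim uses multiplicative weights [PST95] on the dyadic schedule of [DNPR10]. WalkCut is a center-of-gravity method [BV04].

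## 3 Preliminaries

**Notation.** We write $\tilde x=(1,x)$ and $t_+=\max(t,0)$, and $z$ denotes a standard Gaussian vector unless stated otherwise. A *sampler* for $X$ prepares $\psi=\sum_\omega\sqrt{p(\omega)}|\omega\rangle|X(\omega)\rangle$, and a *call* is one use of it or of its inverse. As in [ZWL26], controls are needed only on the known gates between calls. Real-valued registers are discretized finely enough that the error is negligible, which does not affect the number of calls.

### 3.1 Quantum primitives

**(Q1)** [KO23] If $\mathbb EY^2\le s^2$, then $O((1+s/\varepsilon)\log(2/\delta))$ calls estimate $\mathbb EY$ within $\varepsilon$ with probability $1-\delta$.

**(Q2)** [GSLW19] Suppose $A$ is block-encoded, that is, given as a block of a unitary.

- (a) If $A$ is Hermitian, $O(\tau+\log(2/\delta))$ uses implement $e^{\mathrm i\tau A}$ with error $\delta$.
- (b) If $\|A|0\rangle\|\ge1/2$, a fixed circuit with $O(\log(2/\delta))$ uses prepares $A|0\rangle/\|A|0\rangle\|$ with Euclidean error $\delta$.
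- (c) $O(1/\sigma)$ uses implement a measurement whose acceptance operator is a function of $A^\dagger A$. This function is at least $0.99$ at singular values up to $\sigma/2$ and at most $0.01$ at singular values from $\sigma$ on.

### 3.2 Convex geometry and design

**(G1)** [BK25, Corollary 1.7 and (10), (11)] Suppose the uniform law on a convex body $K\subset\mathbb R^d$ has mean zero and identity covariance. Then $K$ contains the unit ball, its gauge satisfies $\mathbb E\|z\|_K=O(\log 2d)$, and $\mathbb E\sup_{x\in K}\langle z,x\rangle=O(d\log^22d)$. The last bound is due to E. Milman.

**(G2)** [KW60] Every convex body $K$ carries a finitely supported law $q$ with $\tilde x^\top M(q)^{-1}\tilde x\le d+1$ on $K$, where $M(q)=\mathbb E_q\tilde x\tilde x^\top$.

**(G3)** [Oli16] Let $Y\in\mathbb R^p$ satisfy $\mathbb E\langle v,Y\rangle^4\le h(\mathbb E\langle v,Y\rangle^2)^2$ for all $v$. Then $O(h(p+\log(2/\delta)))$ samples suffice for the empirical second-moment matrix to be $\succeq\frac12\mathbb EYY^\top$ with probability $1-\delta$. For $Y=\tilde x$ with $x$ log-concave, $h=O(1)$.

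**(G4)** [BSS12] Any sum $M=\sum_jv_jv_j^\top$ in dimension $p$ has a nonnegative reweighting with $O(p)$ nonzero terms that lies between $M$ and $2M$.

**(G5)** [LV07, KV06] A log-concave real variable exceeds its mean with probability at least $1/e$, and exceeds it by a tenth of a standard deviation with probability at least $1/4$. For affine $g$, the density proportional to $e^{\beta g}$ on $K$ has $\mathbb Eg\ge\max_Kg-d/\beta$.

We also use two standard facts about a seminorm of a centered Gaussian vector. Its expectation is monotone in the covariance, and it exceeds $t$ times its expectation with probability at most $2e^{-\Omega(t^2)}$.

## 4 Technical overview

Both algorithms run in phases of scale $\epsilon=1,\frac12,\frac14,\dots$. They keep a convex set $K\ni a^\star$ and a list of $\widetilde O(d)$ nearly feasible, nearly optimal design points. Observing each constraint $i$ at one such point with Gaussian error $\epsilon/n_i$ costs regret $\widetilde O(\kappa(1+\|n\|_2))$. Learning one affine function within $\epsilon$ on all of $K$ then costs $\widetilde O(\kappa d^{3/2})$, and learning all the constraints costs $\sqrt m$ times more.

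### 4.1 BalancedElim

The learner estimates individual constraints only within $W\epsilon$, at cost $\sqrt m\,d^{3/2}/W$. It estimates *weighted sums* of violations within $\epsilon$. This is cheaper than learning each term, because errors in different constraints are independent. Multiplicative weights then yields distributions whose average violation of every constraint is below $\epsilon$. Averaging about $W$ of their points gives playable design points and loses a factor $\sqrt W$ in pointwise precision. In units of $\kappa$, a phase costs
$$\sqrt m\,d^{3/2}/W+d\sqrt{d+mW},$$
and we take $W=d^{1/3}$.

### 4.2 WalkCut

The learner estimates a constraint only after finding it violated. A volume argument shows that this happens $O(d\log T)$ times.

To find a violation, consider $k$ particles, each placing a stake of size up to about $1/\varepsilon$ on one coordinate. They share $n$ samples, and a total stake $b$ gives the sample $x$ the weight $1+\langle b,x\rangle/n$. Integrating out the samples leaves a weight close to $e^{\langle b,\mu\rangle}$. Negative means therefore keep all stakes small, while a nonnegative mean lets a particle reach the maximal stake after about $m/(k\varepsilon^2)$ steps. A quantum walk detects this in $\sqrt{m/k}/\varepsilon$ steps. After centering the stake, $n\approx\sqrt k/\varepsilon$ samples suffice. The two costs balance at $k=\sqrt m$.

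## 5 Discussion and open questions

The exponents of $d$ and of $m$ are now each known when the other parameter is fixed. We have not determined their joint behavior when $d$ grows and $m\gg d^{2/3}$. We also do not know whether the rates of Theorem 1.1 can be attained in polynomial time, or whether its factor $\log^4T$ can be removed. The bomb model of [ZWL26] is not treated here.

# Appendix

**Roadmap.** Appendix A builds the quantum subroutines, Appendix B proves the regret upper bounds, and Appendix C proves the lower bounds. Auxiliary notation is local to each appendix.

## A Quantum subroutines

Throughout, $X\in[-1,1]^m$ has mean $\mu$ and is given by a sampler.

### A.1 Gaussian observations

**Lemma A.1 (Phase kick).** *Suppose a state stores a vector $Z\in\mathbb R^m$ whose standard-basis distribution satisfies $\Pr[|\langle Z,x\rangle|>st]\le2e^{-t^2/2}$ for all $x\in[-1,1]^m$ and $t>0$. Then $O((1+s)\log(2/\delta))$ calls apply the phase $e^{\mathrm i\langle Z,\mu\rangle}$ to this state with Euclidean error $O(\delta)$.*

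*Proof.* Write $\langle Z,X\rangle=V_1+V_2$, where $V_1$ is the value clipped to $[-\tau,\tau]$. For a suitable $\tau=O(s\sqrt{\log(2/\delta)})$, the tail bound gives $\mathbb E_Z\mathbb E_XV_2^2\le\delta^4s^2$.

Two calls block-encode the diagonal operator $\mathbb E_XV_1/\tau$, so (Q2a) applies $e^{\mathrm i\mathbb E_XV_1}$. By Markov's inequality, $\mathbb E_XV_2^2\le\delta^2s^2$ outside a set of $Z$ of probability $\delta^2$. For such $Z$, (Q1) estimates $\mathbb E_XV_2$ within $\delta$, with failure probability $\delta^2$, in the stated number of calls. Run this estimator coherently, apply its output as a phase, and uncompute it. Each source of error contributes $O(\delta)$. ∎

**Lemma A.2 (Gaussian observation).** *For any $n_1,\dots,n_m>0$, $O((1+\|n\|_2)\log(2/\delta))$ calls produce a sample within total variation distance $\delta$ of $\mathcal N(\mu,\operatorname{diag}(n_i^{-2}))$.*

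*Proof.* Prepare the wavefunction proportional to $\prod_ie^{-Z_i^2/n_i^2}$. Its coordinates are independent Gaussians of variance $n_i^2/4$, so Lemma A.1 applies with $s=\|n\|_2/2$. After the exact phase, a measurement in the Fourier basis has the stated law. ∎

### A.2 The threshold test

**Theorem A.3.** *Let $0<\varepsilon\le1/2$. There is a test with $O(m^{1/4}\varepsilon^{-1}\log^{5/2}(m/\varepsilon))$ calls that, with probability at least $2/3$, answers "low" if $\max_i\mu_i\le-2\varepsilon$ and "high" if $\max_i\mu_i\ge0$.*

*Proof.* For bounded $m$, use Lemma A.2. For $\varepsilon>m^{-1/4}$, use $O(\varepsilon^{-2}\log m)$ classical samples. Otherwise let $\Lambda=\lceil C\log(m/\varepsilon)\rceil$. We write $o(1)$ for a quantity that is arbitrarily small once $C$ and $m$ exceed large universal constants. Set
$$k=\lceil\sqrt m\rceil,\quad B=\Lambda/\varepsilon,\quad n=\lceil12B\sqrt{k\Lambda}\rceil,\quad J=\lceil4B/\sqrt n\rceil,\quad h=B/J .$$
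Since $\sqrt k\,\varepsilon\le\sqrt2$,
$$k/n=o(1),\qquad 2B\le n/4,\qquad h\le\sqrt n/4,\qquad nJ^2=O(B^2).\tag{A.1}$$

*Step 1: screening.* Call $i$ *cold* if $\mu_i\le-\varepsilon$. Observe $\Lambda k$ uniformly random coordinates by Lemma A.2, with $n_i=\Lambda/\varepsilon$ and $\delta=1/\Lambda$. Answer "high" if some observation exceeds $-3\varepsilon/2$. In the low case this happens with probability $o(1)$. If more than a $1/(k\sqrt\Lambda)$ fraction of the coordinates is not cold, it happens with probability $1-o(1)$. So we may assume that this fraction is $o(1/k)$.

*Step 2: particles.* Consider the tree with root $\circ$ and $m$ paths $(i,1),\dots,(i,J)$ leaving it. Assign stakes and weights
$$b(\circ)=0,\quad b(i,l)=lh\,e_i,\qquad \rho(\circ)=\tfrac12,\quad\rho(i,l)=\tfrac1{2mJ}.$$
Add an isolated state $*$ with $b(*)=0$. Define a law $\nu$ by $\nu(s)=\rho(s)e^{\langle b(s),\mu\rangle}$ on the root and the cold paths, $\nu=0$ on the other paths, and the remaining mass on $*$. We prepare $2k$ approximate copies of $\sum_s\sqrt{\nu(s)}|s\rangle$.

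For each copy, start from $\sum_s\sqrt{\rho(s)}|s\rangle$. At $s=(i,l)$, put $\beta=lh/2\le B/2$ and do the following.

1. Load an ancilla $z$ with the square root of the Cauchy density of scale $\beta$.
2. If $|z|\le\Lambda B$, apply the phase $e^{\mathrm iz\mu_i}$.
3. Rotate a flag so that it stays blank with amplitude $e^{-(z^2+\beta^2)/2B^2}$.
4. Undo the loading.

Let $|*\rangle$ be the normalized component in which the ancilla or the flag is not blank. All later operations treat this known subspace as a single inert state. With $Y\sim\mathcal N(\mu_i,B^{-2})$, the blank component at $(i,l)$ is multiplied, up to $O(e^{-\Lambda^2/2})$, by
$$e^{-\beta^2/2B^2}\,\mathbb E_z\mathbb E_Ye^{\mathrm izY}=e^{-\beta^2/2B^2}\,\mathbb Ee^{-\beta|Y|}.$$
For cold $i$ we have $\Pr[Y>0]\le e^{-\Lambda^2/2}$ and $\mathbb Ee^{2\beta Y}\le2$. By Cauchy–Schwarz, replacing $-|Y|$ by $Y$ changes the factor by $O(e^{-\Lambda^2/4})$, and the result is exactly $e^{\beta\mu_i}$. Each copy therefore has squared error $o(1/k)$, and the $2k$ copies have fidelity $1-o(1)$.

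The phases of all copies are applied together. Their total is $e^{\mathrm i\langle Z,\mu\rangle}$, where $\langle Z,x\rangle$ is a sum of $2k$ independent symmetric terms bounded by $\Lambda B$. Lemma A.1 applies it with error $O(1/\Lambda)$ in $O(\Lambda B\sqrt k\log\Lambda)$ calls.

Measure $k$ copies and let $b^0$ be their total stake. For a configuration $\mathbf s=(s_1,\dots,s_k)$ of the other copies, put $b_{\mathbf s}=\sum_pb(s_p)-b^0$ and $\nu(\mathbf s)=\prod_p\nu(s_p)$.

*Step 3: shared samples.* Let $w_{\mathbf s}(x)$ be $1+\langle b_{\mathbf s},x\rangle/n$ clipped to $[\frac12,\frac32]$. Let $D_{\mathbf s}$ multiply a sample register by $\sqrt{w_{\mathbf s}(x)}$, and set
$$Z_{\mathbf s}=\mathbb Ew_{\mathbf s}(X),\qquad\chi_{\mathbf s}=\big(D_{\mathbf s}\psi/\sqrt{Z_{\mathbf s}}\big)^{\otimes n}.$$
Applying (Q2b) to $n$ registers, with $O(n\log n)$ calls, prepares up to error $o(1)$ the state
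$$\Psi=\sum_{\mathbf s}\sqrt{\nu(\mathbf s)}\,|\mathbf s\rangle\otimes\chi_{\mathbf s}.$$

Call $\mathbf s$ *regular* if $\Pr_X[|\langle b_{\mathbf s},X\rangle|>n/4]\le e^{-\Lambda/2}$. For fixed $x$ and random $(\mathbf s,b^0)$, the value $\langle b_{\mathbf s},x\rangle$ is a sum of $k$ independent symmetric terms bounded by $2B$. By Hoeffding's inequality it exceeds $n/4$ in absolute value with probability at most $e^{-\Lambda}$. Two uses of Markov's inequality show that, with probability $1-o(1)$ over $b^0$, irregular configurations have $\nu$-mass at most $e^{-\Lambda/4}$.

Moving one particle changes $\langle b_{\mathbf s},x\rangle$ by at most $2B\le n/4$, and always $|\langle b_{\mathbf s},x\rangle|\le2kB$. So if $\mathbf s$ differs from a regular configuration in at most one particle, then
$$|n(Z_{\mathbf s}-1)-\langle b_{\mathbf s},\mu\rangle|\le\zeta:=2kBe^{-\Lambda/2}=o(1).\tag{A.2}$$

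*Step 4: the measurement.* Consider a vector $\Xi=\sum_{\mathbf s}|\mathbf s\rangle\otimes\xi_{\mathbf s}$. An *edge* $\mathbf s\to\mathbf s'$ moves one particle from a tree vertex $s$ to a child $s'$. Its residual is
$$R_{\mathbf s\mathbf s'}=(I+G)^{-1}(\xi_{\mathbf s'}-aG\xi_{\mathbf s}),\qquad a=\sqrt{\rho(s')/\rho(s)},\qquad G=(D_{\mathbf s'}D_{\mathbf s}^{-1})^{\otimes n}.$$
Since $G$ is positive, $\|R_{\mathbf s\mathbf s'}\|\le\|\xi_{\mathbf s'}\|+a\|\xi_{\mathbf s}\|$. Let $\mathrm{top}(\mathbf s)$ count the particles at depth $J$. Define $\mathcal E=\mathcal E_1+\mathcal E_2+\mathcal E_3$ by
$$\mathcal E_1=\frac1n\sum_{\mathbf s}\sum_{t=1}^n\big\|\big((I-\psi\psi^\dagger)D_{\mathbf s}^{-1}\big)_t\,\xi_{\mathbf s}\big\|^2,$$
$$\mathcal E_2=\frac1k\sum_{\mathbf s\to\mathbf s'}\|R_{\mathbf s\mathbf s'}\|^2,\qquad\mathcal E_3=\frac1k\sum_{\mathbf s}\mathrm{top}(\mathbf s)\|\xi_{\mathbf s}\|^2,$$
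where the subscript $t$ indicates the $t$-th sample register.

Each vertex has at most one parent, and $a^2$ sums to at most one over its children. Hence the three forms are at most $2$, $4$ and $1$ times $\|\Xi\|^2$. Only $\mathcal E_1$ involves the sampler, and it acts on one register, chosen in uniform superposition. Therefore $\mathcal E(\Xi)=\|A\Xi\|^2$, where $A/3$ is block-encoded with $O(1)$ calls.

Put $\sigma^2=k/(\Lambda mB^2)$. Apply (Q2c) to $\Psi$ to separate singular values of $A$ below $\sigma/2$ from those above $\sigma$, and answer "low" on acceptance. Steps 1–4 use $O(m^{1/4}\Lambda^{5/2}/\varepsilon)$ calls in total.

*Step 5: the low case.* All coordinates are cold. Let $g_{\mathbf s}^2=Z_{\mathbf s}^ne^{-\langle b_{\mathbf s},\mu\rangle}$ and $\rho(*)=\nu(*)$. Then $\sqrt{\nu(\mathbf s)}\,g_{\mathbf s}\chi_{\mathbf s}$ is a fixed multiple of $\prod_p\sqrt{\rho(s_p)}\,(D_{\mathbf s}\psi)^{\otimes n}$, so these vectors have zero residual on every edge. Take
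$$\xi_{\mathbf s}=\sqrt{\nu(\mathbf s)}\,\min(g_{\mathbf s},2)\,\chi_{\mathbf s}.$$
Wherever (A.2) holds, $g_{\mathbf s}^2\le e^\zeta$. So a nonzero residual needs two irregular endpoints, and $\mathcal E_2\le16e^{-\Lambda/4}$. Also $\mathcal E_1=0$ and $\mathcal E_3\le4e^{-2\varepsilon B}=4e^{-2\Lambda}$. Hence $\mathcal E(\Xi)=o(\sigma^2)$.

Put $y=\langle b_{\mathbf s},\mu\rangle$. Over $(\mathbf s,b^0)$ it is centered, and $\mathbb Ey^2\le k\sup_{t\ge0}t^2e^{-t}\le k$. For regular $\mathbf s$, (A.2) and the inequality $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$ give
$$-\zeta-(|y|+\zeta)^2/n\le\log g_{\mathbf s}^2\le\zeta .$$
Since $k/n=o(1)$, we get $\|\Xi-\Psi\|=o(1)$ with probability $1-o(1)$ over $b^0$. Thus $\Psi$ has weight $1-o(1)$ on singular values below $\sigma/2$, and the test answers "low".

*Step 6: the high case.* Let $\mu_j\ge0$. No configuration in the support of $\nu$ has a particle on path $j$. Let $\mathcal G$ consist of the regular configurations in this support with at least $k/4$ particles at the root. Then $\nu(\mathcal G)=1-o(1)$.

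For an arbitrary $\Xi$, write $\xi_{\mathbf s}=c_{\mathbf s}\chi_{\mathbf s}+\xi_{\mathbf s}^\perp$ with $\xi^\perp_{\mathbf s}\perp\chi_{\mathbf s}$. We claim that
$$\sum_{\mathbf s\in\mathcal G}|c_{\mathbf s}|^2\le O(mB^2/k)\,\mathcal E(\Xi).\tag{A.3}$$

Let $P$ project one sample register onto $D_{\mathbf s}\psi$. Then $\|(I-P)\xi\|\le\|D_{\mathbf s}(I-\psi\psi^\dagger)D_{\mathbf s}^{-1}\xi\|$, because $D_{\mathbf s}\psi\psi^\dagger D_{\mathbf s}^{-1}\xi$ lies in the range of $P$. Since $I-P^{\otimes n}\preceq\sum_t(I-P)_t$,
$$\sum_{\mathbf s}\|\xi_{\mathbf s}^\perp\|^2\le\tfrac32n\,\mathcal E_1.\tag{A.4}$$

Fix $\mathbf s_0\in\mathcal G$ and a particle $p$ at the root. Let $\mathbf s_l$ be obtained by moving $p$ to $(j,l)$. Index the quantities of $\mathbf s_l$, and of the edge entering it, by $l$. Then $a_1^2=1/(mJ)$ and $a_l=1$ for $l\ge2$. Put $Q_l=(Z_l/Z_0)^{n/2}$ and $q_l=Q_l/Q_{l-1}$, so that $G_l\chi_{l-1}=q_l\chi_l$. By (A.2) and $\mu_j\ge0$, both $Q_l$ and $q_l$ are at least $(1-4\zeta/n)^{n/2}\ge\frac12$.

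By (A.1), $|w_l/w_{l-1}-1|\le2h/n\le1/(2\sqrt n)$. So on one register, the likelihood ratio of $\chi_l$ to $\chi_{l-1}$ has variance at most $1/n$ under $\chi_{l-1}$. This gives $\|G_l\chi_l\|^2\le q_l^2(1+1/n)^n\le4q_l^2$. By Jensen's inequality,
$$\|(I+G_l)^{-1}\chi_l\|\ge\frac1{1+\langle\chi_l,G_l\chi_l\rangle}\ge\frac1{4q_l}.$$
Now expand the residual:
$$R_l=(c_l-a_lq_lc_{l-1})(I+G_l)^{-1}\chi_l+(I+G_l)^{-1}(\xi_l^\perp-a_lG_l\xi_{l-1}^\perp).$$
It follows that
$$\Big|\frac{c_l}{Q_l}-a_l\frac{c_{l-1}}{Q_{l-1}}\Big|\le8\big(\|R_l\|+\|\xi_l^\perp\|+a_l\|\xi_{l-1}^\perp\|\big).$$
Summing over $l$ and applying Cauchy–Schwarz,
$$|c_0|^2\le O(mJ^2)\Big(\|\xi_J\|^2+\sum_{l=1}^J\big(\|R_l\|^2+\|\xi_l^\perp\|^2\big)+\frac{\|\xi_0^\perp\|^2}{mJ}\Big).$$
Sum this over all pairs $(\mathbf s_0,p)$. For $l\ge1$, the configuration $\mathbf s_l$ determines the pair, because $p$ is its only particle on path $j$. Using (A.4) and $k\le\min(m,n)$,
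$$\frac k4\sum_{\mathbf s\in\mathcal G}|c_{\mathbf s}|^2\le O(mJ^2)\,(k\mathcal E_3+k\mathcal E_2+n\mathcal E_1)\le O(mJ^2n)\,\mathcal E(\Xi).$$
By (A.1), this is (A.3).

Finally, let $\Xi$ be the projection of $\Psi$ onto singular values at most $\sigma$. Then $\mathcal E(\Xi)\le\sigma^2\|\Xi\|^2$, and (A.3) gives
$$\|\Xi\|^2=\langle\Psi,\Xi\rangle=\sum_{\mathbf s}\sqrt{\nu(\mathbf s)}\,c_{\mathbf s}\le\Big(\sqrt{1-\nu(\mathcal G)}+O(\Lambda^{-1/2})\Big)\|\Xi\|.$$
So $\|\Xi\|=o(1)$, and the test answers "high". In both cases the error probability is at most $0.01+o(1)$. ∎

## B Algorithms and regret analysis

### B.1 Common steps

We work in the affine hull of $\mathcal A$ and call its dimension $d\ge1$. Capping each $\alpha_i$ at $2$ leaves the feasible set unchanged and at most doubles $\kappa$. So we may assume $\Gamma\le2$. On $\mathcal A$ we have $f\le1$ and $|\Delta|\le1$. For $T\ge2$ and a large universal constant $C$, fix
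$$\eta=\tfrac1{100},\qquad W=d^{1/3},\qquad L=\big\lceil\log^C(8dm\log(2T)/\delta)\big\rceil .$$

"With high probability" (w.h.p.) means with conditional failure probability at most $e^{-\sqrt L}$. We run Lemma A.2 with distance $e^{-L}$ and couple its output to an exact Gaussian. We repeat Theorem A.3 $O(L)$ times and take the majority. A run uses $\mathrm{poly}(d,m,L,\log T)$ w.h.p. events, so all of them hold with probability $1-\delta$. We work on this event. Off it, the learner plays $u$ whenever a step is undefined.

Every query below is feasible and so has nonnegative regret. Stopping at time $T$ therefore only lowers the cost of a step.

**Warm-up.** For $v=1,\frac12,\dots$, test at $u$ whether $f(u)\le-2v$ or $f(u)\ge-v$, spending at least $1/v$ queries. Let $\gamma$ be the first $v$ that gets the former answer. Then $\Gamma/4\le\gamma\le\Gamma$, and $\gamma\ge1/T$ if the warm-up ends. Its regret is $\widetilde O(\kappa\sqrt m)$ with Lemma A.2, or $\widetilde O(\kappa m^{1/4}\log^3T)$ with Theorem A.3. WalkCut uses the latter.

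For $x\in\mathcal A$ and $v>0$, put $x[v]=(\gamma x+vu)/(\gamma+v)$. This point is feasible whenever $f(x)\le v$. The same holds with $\Gamma$ in place of $\gamma$. Since feasible points have nonnegative gap,
$$\Delta(x)\ge-\kappa f(x)_+ .\tag{B.1}$$

**Lemma B.1 (Virtual sampler).** *Suppose $f(x)\le v\le1$ and $\Delta(x)\le O(\kappa v)$, and put $\varrho=8(1+v/\gamma)$. There is a sampler with mean $(r(x),f_1(x),\dots,f_m(x))$ and entries bounded by $\varrho$. Each call uses two feasible queries and has regret $O(\kappa v/\varrho)$.*

*Proof.* We have the affine identity $x=2(1+v/\gamma)\,x[v]-(1+2v/\gamma)\,x[2v]$. Query both points, subtract the thresholds, and form this combination of the feedback vectors. The regret is at most $(2\gamma\Delta(x)_++3v\Delta(u))/(\gamma+v)=O(\kappa v/\varrho)$. ∎

**Definition B.2 (Design).** For a list $D$ of $O(Ld)$ points of $\mathcal A$, let $V=\sum_{x\in D}\tilde x\tilde x^\top$, draw $e\sim\mathcal N(0,V^{-1})$, and write $e(x)=\langle e,\tilde x\rangle$. The list is an *$\epsilon$-design for $K$* if:

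- (D1) every $x\in D$ has $f(x)\le\epsilon$ and $\Delta(x)\le2\kappa\epsilon$;
- (D2) $\mathbb E\sup_{x\in K}|e(x)|\le L^3\sqrt d$.

It is *strong* if also:

- (D3) $\operatorname{Var}e(x)\le L^2W$ for all $x\in K$.

For an invertible matrix $S$, let $w(K,S)=\mathbb E\sup_{x,y\in K}\langle S^{-\top}z,x-y\rangle$. The *frame* of a convex body $K$ with centroid $c$ and covariance $\Sigma$ is $(c,S)$ with $S=\Sigma^{1/2}/L$. By (G1) and Gaussian concentration,
$$w(K,S)\le L^2d,\qquad\Pr[c+Sz\notin K]\le e^{-L}.\tag{B.2}$$

**Lemma B.3 (Gaussian design points).** *Let $c$ be any point and let $w(K,S)\le L^2d$. Suppose $D$ includes $Ld$ independent points $c+Sz/L$. W.h.p. each of them satisfies $f_i(x)\le f_i(c)+\|S^\top\nabla f_i\|$ for all $i$, and (D2) holds provided $c\in K$ or (D3) holds.*

*Proof.* The first claim is a Gaussian tail bound. In the coordinates $LS^{-1}(x-c)$, (G3) gives $V\succeq(Ld/2)I$. So the expected oscillation of $e$ on $K$ is at most $\sqrt{2/(Ld)}\,L\,w(K,S)\le\sqrt2L^{5/2}\sqrt d$. Under either proviso, some $x_0\in K$ has $\mathbb E|e(x_0)|\le L\sqrt W$. ∎

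**Lemma B.4 (Estimates).** *Given an $\epsilon$-design for $K$ and $\tau>0$, the learner can obtain affine estimates that w.h.p. have any one of the following guarantees. The regret is $\widetilde O(\kappa d(1+Q\epsilon/\tau))$.*

- *(a) Any $j$ chosen functions among $r,f_1,\dots,f_m$ have error at most $\tau$ on $K$. Here $Q=\sqrt{jd}$.*
- *(b) If the design is strong and $p$ is a given law on $K$, then $\mathbb E_p|\hat f_i-f_i|\le\tau$ for all $i$. Here $Q=\sqrt{mW}$.*
- *(c) If the design is strong and $\lambda$ is a given probability vector, then $\sup_K\sum_i\lambda_i|\hat f_i-f_i|\le\tau$. Here $Q=\sqrt{d+mW}$.*

*Proof.* At each design point, observe function $i$ with standard deviation $\epsilon/n_i$, using Lemmas A.2 and B.1. The total regret is $\widetilde O(\kappa d(1+\|n\|_2))$. The least-squares errors are $(\epsilon/n_i)e_i$, where the $e_i$ are independent copies of $e$.

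Each quantity to be bounded is a Gaussian seminorm, so it suffices to make its expectation at most $\tau/L$. Put $g=L^5\epsilon/\tau$. For (a), take $n_i=g\sqrt d$ and use (D2). For (b), take $n_i=g\sqrt W$ and use (D3).

For (c), take $n_i=g\sqrt{W+d\lambda_i}$ and put $a_i=\lambda_i/n_i$. Then $\|a\|_1\le1/(g\sqrt W)$ and $\|a\|_2\le1/(g\sqrt d)$. With independent random signs $\sigma_i$,
$$\begin{aligned}\mathbb E\sup_K\sum_ia_i|e_i|&\le\sup_K\sum_ia_i\mathbb E|e_i|+2\,\mathbb E\sup_K\sum_i\sigma_ia_i|e_i|\\&\le\|a\|_1L\sqrt W+2\,\mathbb E\sup_K\sum_i\sigma_ia_ie_i\ \le\ \frac{L+2L^3}{g}.\end{aligned}$$
The first step is symmetrization. The second uses (D3) and the contraction principle. The third uses (D2) and the fact that $\sum_i\sigma_ia_ie_i$ has the law of $\|a\|_2\,e$. ∎

**Cuts.** Let $F$ be some $f_i$ or a nonnegative combination of the $(f_i)_+$. To *cut $K$ by $F$ with tolerance $\tau$*, obtain a plug-in estimate $\hat F$ with error at most $\tau$ on $K$, and keep the convex set $\{\hat F\le2\tau\}$. Points with $F\le\tau$ survive, and survivors have $F\le3\tau$.

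**Lemma B.5 (Reward cut).** *Suppose $|\hat r-r|\le\eta\epsilon$ on $K$, and a known $\bar x\in\mathcal A$ has $f(\bar x)\le3\eta\epsilon$ and $\Delta(\bar x)\le5\eta\kappa\epsilon$. At regret $\widetilde O(\kappa)$, the learner finds a halfspace that keeps every $x\in K$ with $\Delta(x)\le\eta\epsilon$ and removes every $x\in K$ with $\Delta(x)>\kappa\epsilon/2$.*

*Proof.* The point $y=\bar x[3\eta\epsilon]$ is feasible, and $\Delta(y)\le17\eta\kappa\epsilon$. Estimate $r(y)$ by $\hat r_y$ within $\eta\epsilon$, using between $1/\epsilon$ and $\widetilde O(1/\epsilon)$ queries at $y$. Keep $\{\hat r\ge\hat r_y-3\eta\epsilon\}$. Since $r(y)\le r(a^\star)$, points of gap at most $\eta\epsilon$ survive. Survivors have gap at most $\Delta(y)+5\eta\epsilon\le\kappa\epsilon/2$. ∎

Every phase below contains a reward cut. Hence only phases with $\epsilon\ge1/(2T)$ begin, and there are $O(\log T)$ of them. Moreover,
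$$f\le s\quad\text{and}\quad\Delta\le s\qquad\text{on }(1-s)a^\star+s\mathcal A .\tag{B.3}$$
So after any of these cuts, $K$ remains a convex body containing $a^\star$.

### B.2 BalancedElim

A phase of scale $\epsilon$ starts with a body $K\ni a^\star$ on which $\Delta\le\kappa\epsilon$, together with a strong $\epsilon$-design for $K$.

Let $N$ be the least power of two with $N\ge LW$, and let $\ell=1+\log_2N$. For $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit removed. Set $\lambda_0=\mathbf 1\in\mathbb R^m$, $\lambda_{0^-}=0$ and $\hat H_0=0$.

> **One phase of BalancedElim**
>
> 1. Estimate $r$ on $K$ within $\eta\epsilon$. Cut by all the $f_i$ with tolerance $W\epsilon$ to get $K_0$.
> 2. For $t=0,\dots,N-1$, with $s=t+1$:
>    - Cut $K_t$ by $F_t=\sum_i(\lambda_{t,i}-\lambda_{t^-,i})(f_i)_+$ with tolerance $\tau_t=\|\lambda_t\|_1W\epsilon/N$ to get $K_s$.
>    - Let $(c_s,S_s)$ be the frame of $K_s$, let $q_s$ be its law from (G2), and let $x_s$ maximize $\hat r$ on $K_s$. Let $p_s$ be the equal mixture of $q_s$, the point mass at $x_s$, and the law of $c_s+S_sz$ conditioned on $K_s$.
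>    - Write $H_{s,i}=\sum_{j=1}^s\mathbb E_{p_j}(f_i)_+/(3W\epsilon)$. Estimate every entry of $H_s-H_{s^-}$ within $1/\ell$, and add the estimate to $\hat H_{s^-}$ to get $\hat H_s$.
>    - Set $\lambda_{s,i}=\max\{\lambda_{t,i},\exp\hat H_{s,i}\}$.
> 3. Build the next design by Lemma B.7. Apply the reward cut to $K_N$ with $\bar x=\frac1N\sum_sx_s$.

**Lemma B.6 (Balancing).** *Step 2 has regret $\widetilde O(\kappa d\sqrt{d+mW})$, and $\frac1N\sum_s\mathbb E_{p_s}(f_i)_+\le\eta\epsilon$ for every $i$.*

*Proof.* *Accuracy.* Each $\hat H_t$ is a sum of at most $\ell$ estimates, and $H_t$ is nondecreasing. So $\lambda_{t,i}$ is within a factor $e$ of $\exp H_{t,i}$.

For $t<N$, the chain $t,t^-,\dots,0$ has at most $\ell$ terms. Its functions $F$ sum to $\sum_i\lambda_{t,i}(f_i)_+$, and its tolerances are at most $\tau_t$. So this sum is at most $3\ell\tau_t$ on $K_{t+1}$. The increments $h_i=H_{t+1,i}-H_{t,i}$ lie in $[0,1]$ because $f\le3W\epsilon$ on $K_0$, and they satisfy
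$$\sum_i\lambda_{t,i}h_i\le\ell\|\lambda_t\|_1/N .$$
Since $e^h\le1+2h$ on $[0,1]$, the potential $\sum_i\exp H_{t,i}$ grows by a factor at most $1+2e^2\ell/N$ per round. It therefore ends below $me^{15\ell}$. Hence
$$\frac1N\sum_s\mathbb E_{p_s}(f_i)_+\le\frac{3W\epsilon}N(\log m+15\ell)\le\eta\epsilon .$$

*Cost.* The estimate of $H_s-H_{s^-}$ uses Lemma B.4(b) for the average of $p_{s^-+1},\dots,p_s$, with $\epsilon/\tau=\ell(s-s^-)/(3W)$. Intervals $(s^-,s]$ of equal length are disjoint, and there are $\ell$ lengths. So these ratios sum to at most $\ell^2N/W=\widetilde O(1)$.

The cut by a nonzero $F_t$ uses Lemma B.4(c) for the normalized weights. For $t=0$ we have $\epsilon/\tau=N/W$. For $t\ge1$, monotonicity of $\lambda_t$ gives
$$\frac\epsilon\tau=\frac NW\Big(1-\frac{\|\lambda_{t^-}\|_1}{\|\lambda_t\|_1}\Big)\le\frac NW\log\frac{\|\lambda_t\|_1}{\|\lambda_{t^-}\|_1}.$$
For each interval length, the logarithms sum to at most $\log(\|\lambda_N\|_1/m)\le15\ell+1$. So these ratios also sum to $\widetilde O(1)$. The additive terms of Lemma B.4 total $\widetilde O(\kappa dN)=\widetilde O(\kappa d^{4/3})$. ∎

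**Lemma B.7 (The next design).** *Without further queries, the learner can w.h.p. build a strong $\epsilon/2$-design for $K_N$.*

*Proof.* The design has two parts. Both lie in $K$, so their gaps satisfy (D1) at scale $\epsilon/2$.

*Averaged points.* Let $\bar q=\frac1N\sum_sq_s$. By (G2) and convexity of the matrix inverse, $\tilde x^\top M(\bar q)^{-1}\tilde x$ is at most $d+1$ on $K_N$. It is at most $N(d+1)$ on the support of $\bar q$.

Let $y$ be the average of $k=\lceil LW\rceil$ independent draws from $\bar q$. Under $\bar q$, $(f_i)_+$ is at most $3W\epsilon$ and has mean at most $3\eta\epsilon$. A Chernoff bound gives $\Pr[f_i(y)>\epsilon/2]\le e^{-k/(7W)}\le e^{-L/7}$.

Also $\mathbb E\tilde y\tilde y^\top\succeq M(\bar q)/k$, so (G3) applies with $h=kN(d+1)$. Draw $\mathrm{poly}(d,L)$ copies of $y$. W.h.p. all of them have $f\le\epsilon/2$, and their empirical second-moment matrix is $\succeq M(\bar q)/(2k)$. By (G4), keep $O(d)$ of them with weights $\omega_j$. The constant coordinate shows that $\sum_j\omega_j\le2$. List each kept point $\lceil(d+1)\omega_j\rceil$ times. Then $\tilde x^\top V^{-1}\tilde x\le2k$ on $K_N$, which gives (D3).

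*Gaussian points.* We use a Gaussian barycenter, as in [AC11]. Choose orthogonal matrices $O_s$ that maximize $|\det\bar S|$ for $\bar S=\frac1N\sum_sS_sO_s$. The maximum is positive, since the $S_s$ are positive definite. Put $M_s=\bar S^{-1}S_sO_s$.

Stationarity under rotations of $O_s$ shows that $M_s$ is symmetric. If $M_s$ had a unit eigenvector $v$ with eigenvalue $-a<0$, replacing $O_s$ by $O_s(I-2vv^\top)$ would multiply the determinant by $1+2a/N$. So $M_s\succ0$. Since the $M_s$ average to $I$, we get $P:=\frac1N\sum_sM_s^{-1}\succeq I$. For the norm $\|v\|=\sup_{x,y\in K_N}\langle v,x-y\rangle$,
$$w(K_N,\bar S)=\mathbb E\|\bar S^{-\top}z\|\le\mathbb E\|\bar S^{-\top}Pz\|\le\frac1N\sum_s\mathbb E\|(S_sO_s)^{-\top}z\|\le L^2d .$$
The three inequalities use monotonicity in the covariance, the identity $(S_sO_s)^{-\top}=\bar S^{-\top}M_s^{-1}$, and (B.2).

Let $\bar c=\frac1N\sum_sc_s$ and add $Ld$ points $\bar c+\bar Sz/L$. Each is an average of the points $c_s+S_sO_sz/L$, so it lies in $K$ w.h.p. Lemma B.3 gives (D2).

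A standard normal variable exceeds $1$ with probability greater than $1/7+e^{-L}$. Hence $\mathbb E_{p_s}(f_i)_+\ge\frac1{21}(f_i(c_s)+\|S_s\nabla f_i\|_2)$. Averaging over $s$ and using Lemma B.6,
$$f_i(\bar c)+\|\bar S^\top\nabla f_i\|_2\le21\eta\epsilon\le\epsilon/2 .$$
Lemma B.3 now gives (D1). ∎

**Theorem B.8.** *With probability at least $1-\delta$, BalancedElim is safe and has regret $\widetilde O(\kappa(d^{3/2}+d^{7/6}\sqrt m)\log T)$.*

*Proof.* Start with $\epsilon=1$ and $K=\mathcal A$. Here (D1) holds on all of $\mathcal A$, so the construction of Lemma B.7 with $N=1$ and $K_1=\mathcal A$ gives a strong design.

In each phase $a^\star\in K_s$, so $\hat r(\bar x)\ge\hat r(a^\star)$ and $\Delta(\bar x)\le2\eta\epsilon$. By Lemma B.6, $f(\bar x)\le3\eta\epsilon$. Lemmas B.5 and B.7 therefore restore the starting conditions at scale $\epsilon/2$. All queries are made in the warm-up or through Lemmas B.1 and B.5, so they are feasible.

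By Lemmas B.4(a), B.5 and B.6, a phase costs
$$\widetilde O\big(\kappa(d^{3/2}+\sqrt m\,d^{3/2}/W+d\sqrt{d+mW})\big).$$
Substitute $W=d^{1/3}$ and sum over the $O(\log T)$ phases. ∎

PlainElim omits the balancing. In each phase it does the following.

1. Estimate $r$ within $\eta\epsilon$, and cut by all the $f_i$ with tolerance $\eta\epsilon$ to get $K_0$.
2. Take $Ld$ uniform samples from $K_0$ as the next design.
3. Apply the reward cut to $K_0$, with an $\eta\epsilon$-approximate maximizer of $\hat r$ on $K_0$ as $\bar x$.

**Theorem B.9.** *With probability at least $1-\delta$, PlainElim is safe and has regret $\widetilde O(\kappa\sqrt m\,d^{3/2}\log T)$. Suppose $\mathcal A$ has a separation oracle and contains a ball of known radius $r_0$ in its given affine hull. Then the classical computation outside the estimation circuits is polynomial in $d$, $m$ and $\log(T/(\delta r_0))$.*

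*Proof.* The first design is sampled from $\mathcal A$. On $K_0$ we have $f\le3\eta\epsilon$ and $\Delta\le\kappa\epsilon$, which gives (D1). Also $\Delta(\bar x)\le3\eta\epsilon$, so Lemma B.5 applies. In the isotropic coordinates of $K_0$, (G3) gives $V\succeq(Ld/2)I$, and (G1) then gives (D2). Lemma B.4(a) bounds the cost of a phase.

Each body is $\mathcal A$ intersected with $O(m\log T)$ halfspaces. By (B.3) it contains a ball of radius $\eta\epsilon r_0$. So approximate linear optimization, and sampling within total variation distance $e^{-L}$, take polynomial time [BV04, LV07]. ∎

### B.3 WalkCut

**Lemma B.10 (Separation).** *Let $x\in\mathcal A$ have $\Delta(x)\le\kappa\epsilon$, where $\epsilon\ge1/(2T)$. With feasible queries of total regret $\widetilde O(\kappa m^{1/4}\log^4T)$, the learner w.h.p. either certifies $f(x)\le\eta\epsilon$ or finds $i$ with $f_i(x)\ge\eta\epsilon/4$.*

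*Proof.* Initially $f(x)\le v=1$. Suppose $f(x)\le v$ is known and $v>\eta\epsilon$. Put $g=v/(4+4\lceil\log_2m\rceil)$. For a set $I$ of constraints and a level $\theta\in[0,v]$, apply Theorem A.3 to the sampler of Lemma B.1, shifted and rescaled. This certifies either $\max_If_i(x)<\theta$ or $\max_If_i(x)>\theta-g$. Since $\varrho/g=\widetilde O(T)$, the regret is $\widetilde O(\kappa m^{1/4}\log^3T)$.

Test $I=[m]$ at level $v/2$. On the first outcome, halve $v$ and continue. On the second, search by bisection. If $I$ is known to have maximum above $\theta$, test one half of $I$ at level $\theta$. Either outcome identifies a half with maximum above $\theta-g$. The search ends at an index with $f_i(x)\ge v/4$. In total there are $O(\log T+\log m)$ tests. ∎

A phase of WalkCut starts with a body $K\ni a^\star$ on which $|\Delta|\le\kappa\epsilon$, together with an $\epsilon$-design for $K$. To *check* a point, run Lemma B.10. If it returns an index $i$, the check fails and we cut $K$ by $f_i$ with tolerance $\eta\epsilon/16$.

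> **One phase of WalkCut**
>
> 1. Estimate $r$ on $K$ within $\eta\epsilon$. Let $\omega$ be the larger of $\epsilon$ and the oscillation of $\hat r$ on $K$, and put $\beta=d/(\eta\omega)$.
> 2. Check the mean $\bar x$ of the density proportional to $e^{\beta\hat r}$ on the current $K$. Repeat until the check passes, then apply the reward cut with $\bar x$.
> 3. Let $(c,S)$ be the frame of the current $K$, and check $L$ independent points $c+Sz$. Restart this step whenever a check fails.
> 4. Take $Ld$ independent points $c+Sz/L$ as the next design.

**Theorem B.11.** *With probability at least $1-\delta$, WalkCut is safe and has regret $\widetilde O(\kappa(d^{5/2}+d\,m^{1/4}\log^4T)\log T)$.*

*Proof.* *Starting conditions.* For $\epsilon=1$, take $K=\mathcal A$ and the design of Lemma B.3. In a phase, $\omega\le3\kappa\epsilon$. By (G5), every $x$ in the current $K$ has
$$r(x)\le r(\bar x)+\eta\omega+2\eta\epsilon\le r(\bar x)+5\eta\kappa\epsilon .$$
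Taking $x=a^\star$ shows that Lemma B.5 applies once $\bar x$ passes. At that moment (B.1) gives $\Delta(\bar x)\ge-\eta\kappa\epsilon$, so $\Delta\ge-6\eta\kappa\epsilon$ on $K$. After the reward cut, $|\Delta|\le\kappa\epsilon/2$.

If $f_i(c)+\|S\nabla f_i\|_2>\eta\epsilon$ for some $i$, each check in Step 3 fails with probability at least $1/7$. So w.h.p. no such $i$ exists when Step 3 ends. By (B.2) and Lemma B.3, Step 4 gives an $\epsilon/2$-design. As before, all queries are feasible.

*Number of failed checks.* A failed check at $x$ removes every point $y$ with $f_i(y)\ge f_i(x)$. In Step 3, w.h.p. $f_i(x)$ exceeds $f_i(c)$ by at most a tenth of the standard deviation of $f_i$ on $K$, for all $i$ at once. By (G5), the cut multiplies the volume by at most $3/4$.

In Step 2, each cut multiplies $\int_Ke^{\beta\hat r}$ by at most $3/4$. The integrand varies by a factor at most $e^{d/\eta}$, so $j$ such cuts multiply the volume by at most $(3/4)^je^{d/\eta}$.

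By (B.3), $\operatorname{vol}K\ge(\eta\epsilon/16)^d\operatorname{vol}\mathcal A$ throughout. Over the $O(\log T)$ phases there are therefore $O(d\log T)$ failed checks.

*Regret.* Each failed check, and each phase, accounts for $O(L)$ uses of Lemma B.10 and one use of Lemma B.4(a) with $j=1$. These cost $\widetilde O(\kappa(m^{1/4}\log^4T+d^{3/2}))$. The warm-up and the reward cuts are of lower order. ∎

## C Lower bounds

**Theorem C.1.** *There are universal constants $c,\delta_0>0$ with the following property. Let $d\ge2$, $m\ge1$, $0<\Gamma\le1/16$, $0<b\le1/2$ and $T\ge(d^3+m^2)/(c\Gamma)$. There is a family of instances with common $\mathcal A$, $\alpha$ and $u$, slack in $[\Gamma/2,2\Gamma]$ and $\Delta(u)\in[b/2,b]$. Every policy has an instance in the family on which, with probability at least $\delta_0$, it is unsafe or*
$$\mathrm{Reg}(T)\ge c\,\frac b\Gamma\,(d^{3/2}+m^{1/4})\log(\Gamma T).$$

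We take $\delta_0=10^{-3}$ and prove the bound for each of the two terms. Zero coordinates and repeated constraints pad the instances to the given $d$ and $m$. For $d\le3$ the term $m^{1/4}$ suffices.

### C.1 The number of constraints

Let $Y$ be a table of $N$ independent rows in $\{\pm1\}^m$. Under $P_0$ all entries are independent and uniform. Under $P_i$ the entries of column $i$ have mean $\varepsilon\le1/2$ instead. A query XORs a whole row into a register, and the row index may be in superposition.

**Lemma C.2.** *For any algorithm with at most $t$ queries, where $t\ge m$, and any output event $E$,*
$$\frac1m\sum_{i=1}^m\Big|\sqrt{P_i(E)}-\sqrt{P_0(E)}\Big|=O\Big(\frac{\varepsilon t+\varepsilon^2t^2}{\sqrt m}\Big).$$

*Proof.* Purify the algorithm, and regard its state $\psi_s$ after $s$ queries as a vector-valued function of $Y$ in $L^2(P_0)$. This space has one tensor factor per row. On one factor, let $|1\rangle$ be the constant function and $|y_i\rangle$ the $i$-th coordinate function. Define
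$$a_i=|1\rangle\langle y_i|,\qquad b_i=y_i-a_i-a_i^\dagger,$$
where $y_i$ acts by multiplication. Then $\sum_ia_i^\dagger a_i\preceq I$. Also $b_i$ is the compression of $y_i$ to $|1\rangle^\perp$, so it is a Hermitian contraction.

Let $B_i$ be the sum of $b_i$ over all rows. From now on $a_i$ and $b_i$ act on the row named by the index register. The query $O$ commutes with multiplication operators, so
$$[B_i,O]=[b_i,O]=-[a_i+a_i^\dagger,O].\tag{C.1}$$
The algorithm's other gates commute with $B_i$.

*Growth of $B_i$.* Put $S_s=\sum_i\|B_i\psi_s\|^2$, so $S_0=0$. The Hermitian operator $B_i'=B_i-b_i$ commutes with $O$, $a_i$ and $b_i$. For $\phi\in\{\psi_s,O\psi_s\}$, Cauchy–Schwarz gives
$$\Big|\sum_i\langle\phi,B_i'(a_i+a_i^\dagger)\phi\rangle\Big|=2\Big|\operatorname{Re}\sum_i\langle B_i'\phi,a_i\phi\rangle\Big|\le2(\sqrt{S_s}+\sqrt m).$$
Expanding $B_i^2=B_i'^2+2B_i'b_i+b_i^2$ and using (C.1),
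$$S_{s+1}\le S_s+m+8(\sqrt{S_s}+\sqrt m).$$
So $S=\max_{s\le t}S_s$ satisfies $S\le9mt+8t\sqrt S$. As $t\ge m$, this gives $\sqrt S\le11t$.

*Hybrid argument.* Let $\sin2\vartheta=\varepsilon$, so that $\sqrt{1+\varepsilon y_i}=\cos\vartheta+y_i\sin\vartheta$. The rotation $R_i=\exp(\vartheta(a_i-a_i^\dagger))$ maps this function to $|1\rangle$. Let $\psi_s^i$ be obtained from $\psi_s$ by multiplying by $\prod_\omega\sqrt{1+\varepsilon Y_{\omega i}}$ and applying $R_i$ to every row. Then $\psi_0^i=\psi_0$, and measuring $\psi_t^i$ gives $E$ with probability $P_i(E)$. The state $\psi^i_s$ evolves with the query
$$O_i=R_iOR_i^\dagger=O+\vartheta[a_i-a_i^\dagger,O]+E_i,\qquad\|E_i\|\le2\vartheta^2 .$$

We compare $\psi_s^i$ with $(I+\vartheta B_i)\psi_s$. By (C.1), the terms in $a_i^\dagger$ cancel at first order:
$$\big\|O_i(I+\vartheta B_i)\psi_s-(I+\vartheta B_i)O\psi_s\big\|\le2\vartheta\|[a_i,O]\psi_s\|+2\vartheta^2(1+\|B_i\psi_s\|).$$
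Moreover $\sum_i\|[a_i,O]\psi_s\|^2\le4$. Sum over $s$, add $\vartheta\|B_i\psi_t\|$, and average over $i$. Using $\sqrt S\le11t$ and $t\ge m$,
$$\frac1m\sum_i\|\psi_t^i-\psi_t\|=O\big((\vartheta t+\vartheta^2t^2)/\sqrt m\big).$$
Since $\vartheta\le\varepsilon$, the lemma follows. ∎

*Proof of Theorem C.1 for the term $m^{1/4}$.* Take the actions $(1,z)/\sqrt2$ with $z\in[0,1]$, the baseline $z=0$, mean reward $bz$ and thresholds $1/2$. The oracle picks a row $\omega$ in uniform superposition and reports the constraint values
$$\tfrac12-\Gamma(1-z)+\tfrac z4Y_{\omega i}.$$
It uses one table query, and the norm and range conditions hold. The slack is $\Gamma$. If $\bar Y$ is the largest column mean, the optimal action is $z^\star=1/(1+\bar Y_+/(4\Gamma))$. The family consists of the tables with $\bar Y\le4\Gamma$, for which $z^\star\ge1/2$. We take $N$ large, and $o(1)$ refers to $N\to\infty$.

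Suppose the policy is safe with probability $1-\delta_0$ on each instance. For $m/\Gamma\le t\le T$, put
$$\varepsilon_t=c_1m^{1/4}/t\le\Gamma,\qquad E_t=\{z_t>1-\varepsilon_t/(8\Gamma)\}.$$
Under $P_i$ with bias $\varepsilon_t$, we have $\bar Y\to\varepsilon_t$ in probability. So with probability $1-o(1)$ the table is in the family and $E_t$ is unsafe. Hence $P_i(E_t)\le\delta_0+o(1)$. For a small constant $c_1$, Lemma C.2 gives $P_0(E_t)\le1/10$.

Under $P_0$ we have $z^\star\to1$ in probability. By Markov's inequality, $\sum_t\varepsilon_t\mathbf 1_{E_t}\le\frac12\sum_t\varepsilon_t$ with probability at least $4/5$. In that case
$$\mathrm{Reg}(T)\ge\frac b{16\Gamma}\sum_{t\ge m/\Gamma}\varepsilon_t-o(1)=\Omega\Big(\frac b\Gamma\,m^{1/4}\log\frac{\Gamma T}m\Big).$$
So some table in the family has this regret with probability at least $1/2$. Finally, $\Gamma T/m\ge\sqrt{\Gamma T}$. ∎

### C.2 The dimension

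The next lemma is a variant of the posterior Fisher information bound of [LLL26b].

**Lemma C.3.** *Let $v\in[-1,1]^k$ have density $p_0(v)=\prod_j\cos^2(\pi v_j/2)$. Suppose the oracle at action $a$ depends on $v$ only through a qubit rotation by $\arcsin\sqrt{p_v(a)}$, where $p_v(a)\in[\frac14,\frac34]$ is a known affine function of $v$ with gradient $w(a)$. If a policy always satisfies $\sum_t\|w(a_t)\|\le2k$, then every estimate $\hat v$ it outputs has $\mathbb E\|\hat v-v\|^2\ge k/100$.*

*Proof.* Let $h$ be the classical transcript and $P_v(h)$ its probability. For continuous outcomes, read sums as integrals. Write $w_t=w(a_t)$, with $w_t=0$ after the policy stops. By the chain rule, $\nabla_v\log P_v(h)=\sum_tc_tw_t$, where $c_t$ is the derivative of $\log P_v(h)$ in the parameter of query $t$ alone.

Given $v$ and the transcript before query $t$, the continuation has probability $\|K_hU\phi\|^2$. Here $U$ is that query, $\phi$ is a unit vector and $\sum_hK_h^\dagger K_h=I$. The derivative of $U$ in its parameter has norm at most $2/\sqrt3$. So the conditional mean of $c_t^2$ is at most $4\|U'\|^2\le9$.

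Let $\bar v$ and $\Sigma$ be the posterior mean and covariance given $h$, and put $\zeta=\Sigma^{-1/2}(\bar v-v)$. Then $\mathbb E[\zeta\zeta^\top\mid h]=I$. Since $p_0$ vanishes on the boundary of the cube, integration by parts gives
$$\mathbb E\operatorname{tr}\Sigma^{-1/2}=\mathbb E\langle\zeta,\nabla\log p_0\rangle+\sum_t\mathbb E\,c_t\langle\zeta,w_t\rangle .$$
The first term is at most $\pi k$, because $\mathbb E\|\nabla\log p_0\|^2=\pi^2k$. By Cauchy–Schwarz, term $t$ is at most
$$\big(\mathbb E\,c_t^2\|w_t\|\big)^{1/2}\big(\mathbb E\langle\zeta,w_t\rangle^2/\|w_t\|\big)^{1/2}\le3\,\mathbb E\|w_t\|.$$
Hence $\mathbb E\operatorname{tr}\Sigma^{-1/2}\le10k$. Convexity of $x^{-1/2}$ gives $\mathbb E\operatorname{tr}\Sigma\ge k/100$. ∎

*Proof of Theorem C.1 for the term $d^{3/2}$.*

*Instances.* Let $k=d-3\ge1$ and
$$\mathcal A=\{(1,z,s,y)/2:\ z\in[0,1],\ y\in\mathbb R^k,\ \|y\|^2\le s\le1\}.$$
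The baseline is $(z,s,y)=0$ and the mean reward is $bz$. Put $\mathcal B=k^{3/2}/\Gamma$, $r_l=4^{-l}$ and $t_l=\lceil\mathcal B/(8r_l^2)\rceil$. Let $\ell$ be the largest index with $t_\ell\le T$, so that $\ell=\Omega(\log(\Gamma T))$.

Draw $v_1,\dots,v_\ell$ independently from $p_0$, and set
$$\theta=\sum_lr_lv_l/\sqrt k,\qquad\beta=\sum_lr_l^2\|v_l\|^2/k .$$
The single constraint has threshold $1/2$. Its feedback is Bernoulli, produced by a rotation, with mean $1/2+f$, where
$$f=\Gamma\big(2z-1+s-2\langle y,\theta\rangle+\|\theta\|^2-\beta\big).$$
Since $\|\theta\|\le1/3$, $\beta\le1/15$ and $\Gamma\le1/16$, the mean lies in $[\frac14,\frac34]$. The slack $\Gamma'=\Gamma(1+\beta-\|\theta\|^2)$ lies in $[8\Gamma/9,16\Gamma/15]$. The constraint vector has squared norm at most $(1-2\Gamma')^2+22\Gamma^2\le1$.

The optimum has $z^\star=(1+\beta)/2$, so $\Delta(u)\in[b/2,b]$. A feasible action has gap at least $\frac b2\|y-\theta\|^2$. With the other $v_{l'}$ fixed, $f$ is affine in $v_l$, with gradient $-2\Gamma r_l(y-\theta_{-l})/\sqrt k$, where $\theta_{-l}=\theta-r_lv_l/\sqrt k$.

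*A cheap level.* Let $D_t=\|y_t-\theta\|$, and call round $t$ *far* at level $l$ if $D_t>r_l/100$. Let $F_l$ be the sum of $r_l(D_t+r_l)$ over these rounds. Summing a geometric series for each round gives $\sum_lF_l=O(\sum_tD_t^2)$. On a safe run this is $O(\mathrm{Reg}(T)/b)$.

Suppose that on every instance, with probability at least $1-\delta_0$, the policy is safe and has regret at most $c_2b\ell\mathcal B$. For a small constant $c_2$, at most $\delta_0\ell$ levels then have $F_l>\mathcal B/20$. So some fixed $l$ has $F_l\le\mathcal B/20$ with probability at least $1-2\delta_0$. On this event fewer than $t_l/2$ rounds are far, and
$$\sum_{t\le t_l}r_l\|y_t-\theta_{-l}\|\le F_l+2r_l^2t_l\le\mathcal B .$$

*An estimator.* Reveal all $v_{l'}$ with $l'\ne l$. Run the policy for $t_l$ rounds, stopping before any query that would make the last sum exceed $\mathcal B$. Then $\sum_t\|w_t\|\le2\Gamma\mathcal B/\sqrt k=2k$, so Lemma C.3 applies.

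Choose $\hat\theta$ within $r_l/100$ of more than half of the $y_t$, or arbitrarily if there is no such point. Let $\hat v$ be the projection of $\sqrt k(\hat\theta-\theta_{-l})/r_l$ onto the cube. On the event above, $\|\hat\theta-\theta\|\le r_l/50$. In all cases $\|\hat v-v_l\|^2\le4k$. Hence
$$\mathbb E\|\hat v-v_l\|^2\le\big(\tfrac1{2500}+8\delta_0\big)k<\frac k{100},$$
contradicting Lemma C.3. Since $b\ell\mathcal B=\Omega\big((b/\Gamma)\,d^{3/2}\log(\Gamma T)\big)$, the theorem follows. ∎
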